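\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Db}{\bar D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\vol}{vol}

\title{The Price of Coming to Rest in Constrained Optimal Consensus\\ without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately single-integrator agents can solve a constrained optimal consensus problem when they cannot communicate, sense relative positions with error at most $\delta$, and must recover from an arbitrary initial state. Each agent knows the optimal point to within a distance $R$. On every network, every protocol that brings the agents to rest has worst-case error at least of order $\sqrt{\delta R}$, whatever its memory, gains or nonlinearities. If it reaches exact consensus with perfect sensors, then arbitrarily small sensor errors cause an error of order $R$. For small $\delta$, the optimal error on the worst network of $N$ agents is $\Theta(\sqrt{N\delta R})$, with constants independent of the dimension. It is attained by a zigzag formation, whereas the usual linear coupling loses a further factor $\sqrt N$. If the agents may instead vibrate forever with amplitude $7\delta$, the optimal error falls to $\Theta(D\delta)$ on every network of diameter $D$.
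\end{abstract}

\section{Introduction}

Optimal consensus is a basic task in cooperative control. A group of agents must meet at a point that minimizes the sum of their private convex costs and satisfies their private constraints. The primal-dual protocols of \cite{WE,GC,YHL} solve problems of this kind by transmitting multipliers between neighbors. Adibzadeh, Zamani, Suratgar and Menhaj \cite{AZSM} asked for a protocol that transmits nothing, because robots in a swarm may only be able to sense one another's relative positions. Their control law adds a linear consensus term to a local primal-dual descent. It needs no coordinated initialization, but it leaves a residual disagreement, and Remark~2 of \cite{AZSM} observes that reducing this disagreement has a cost.

Exact protocols that share only positions are known. The paper \cite{KCM} integrates the disagreement and requires the integrators to start with zero sum. The papers \cite{NOP,LRF} use vanishing gains or discontinuous couplings. The authors of \cite{RFL} call a method \emph{self-healing} if it recovers from any corruption of its state, and they construct such methods for communicating agents. Limitations of particular families of gradient-plus-consensus laws are proved in \cite{SPJ,QL}. The effect of imperfect sensors has also been studied for given laws: biases cause drift and distortion \cite{GdM,XMG}, and random noise causes a disagreement that depends on the network \cite{JO}. We know of no result that identifies the accuracy attainable by an \emph{arbitrary} self-healing protocol with imperfect relative sensors.

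This paper answers that question. The answer depends on whether the agents are required to stop. Write $\delta$ for the sensor error, $R$ for the prior uncertainty about the optimal point, $D$ for the diameter of the graph, and $\Db$ for the mean distance to a most central node. The results are as follows.
\begin{enumerate}[i)]
\item If a protocol comes to rest with disagreement at most $\rho$ under perfect sensing, then its error under imperfect sensing is at least of order $\delta R/(\rho+\delta)$. Tight agreement and robustness therefore conflict for every protocol on every graph, and the error is at least of order $\sqrt{\delta R}$.
\item On every graph, some protocol stops in finite time with error $O\big(\sqrt{\delta R\Db\ln(eN/\Db)}+D\delta\big)$.
\item For small $\delta$, this is optimal on every tree up to logarithmic factors. On the worst network of $N$ agents it is optimal up to a universal constant, and the optimal error is $\Theta(\sqrt{N\delta R})$.
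\item Without the requirement to stop, the optimal error is $\Theta(D\delta)$ on every graph.
\item On a line, the law of \cite{AZSM} has error at least of order $\min\{R,N\sqrt{\delta R}\}$ for all gains.
\end{enumerate}

Several ideas come from distributed computing. That a silent self-stabilizing system must hold a locally checkable certificate, whose size can be bounded by cutting and pasting executions, goes back to \cite{DGS,KKP}. Primal-dual certificates of approximate optimality appear in \cite{EG}, local checking with global reset in \cite{APVD}, and signalling by motion in \cite{DDPS}. Related counting bounds are known for convex optimization \cite{TL} and for approximate counting \cite{Wang}. In the present problem, the certificate is the formation itself. A larger certificate is thus a larger error, and the formation must also certify that it is small. The zigzag construction and the accumulation bounds below deal with this feature.

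Section~\ref{sec:PF} states the problem. Section~\ref{sec:MR} gives the protocols and then the lower bounds. Section~\ref{sec:EX} compares them with the law of \cite{AZSM} on a line, and Section~\ref{sec:C} concludes.

\section{Problem Formulation}\label{sec:PF}

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal N_i$, graph distance $d_{\mathcal G}$ and diameter $D$. Put
\[
\Db=\min_o\frac1N\sum_{i=1}^N d_{\mathcal G}(i,o),\qquad\text{so that}\quad \frac12\le \Db\le \frac N2 .
\]
Norms are Euclidean, $B(c,r)$ is a closed ball, and $\e$ is the first coordinate vector of $\R^m$. The agents obey
\begin{equation}\label{eq:dyn}
\dot x_i=u_i,\qquad x_i\in\R^m,
\end{equation}
and should meet at a solution of
\begin{equation}\label{eq:prob}
\min\ f(x)=\sum_{i=1}^Nf_i(x)\qquad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,N .
\end{equation}
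Agent $i$ also has a rough guess $c_i\in\R^m$ of the solution. An \emph{instance} is a list $(f_i,g_i,c_i)_{i\le N}$ satisfying the following assumptions, in which $\omega,R>0$ are fixed.

\begin{assumption}
The functions $f_i,g_i$ are convex and continuously differentiable, and $|\nabla f_i|\le\omega$.
\end{assumption}

\begin{assumption}
There are $x^*\in\R^m$ and $\lambda_i\ge0$ that satisfy the KKT conditions
\[
g_i(x^*)\le0,\qquad \lambda_ig_i(x^*)=0,\qquad \sum_i\big(\nabla f_i(x^*)+\lambda_i\nabla g_i(x^*)\big)=0,
\]
together with $|\lambda_i\nabla g_i(x^*)|\le\omega$ and $|x^*-c_i|\le R$ for all $i$.
\end{assumption}

For a solvable problem satisfying Slater's condition, Assumption~2 only fixes the scales. We rescale the costs so that $\omega=1$. Let $X_i=\{g_i\le0\}$ and $Y_i=X_i\cap B(c_i,R)$. The error of a configuration $\bar x=(x_1,\dots,x_N)$ measures disagreement, infeasibility and excess cost:
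\[
\err(\bar x)=\max_{i,j}\ \max\Big\{|x_i-x_j|,\ \dist(x_i,X_j),\ \frac{f(x_i)-f(x^*)}N\Big\}.
\]

Agent $i$ knows its own data relative to its current position, namely $f_i(x_i+\cdot)$, $g_i(x_i+\cdot)$ and $c_i-x_i$. About the other agents it receives only the readings
\begin{equation}\label{eq:read}
y_{ij}(t),\quad j\in\mathcal N_i,\qquad\text{where}\quad |y_{ij}(t)-(x_j(t)-x_i(t))|\le\delta .
\end{equation}
Throughout, $0<\delta\le R/D$.

A \emph{protocol} gives each agent a memory, with values in an arbitrary set, and a causal law that updates the memory and chooses $u_i$ from this information. The law may depend on $t,i,\mathcal G,m,R,\delta$. Differential equations and inclusions, hybrid laws and sampled-data laws are all allowed. A \emph{trajectory} is a collection of signals on an interval $[t_0,\infty)$ that satisfies \eqref{eq:dyn}, \eqref{eq:read} and the law of every agent. No condition is placed on the positions or memories at $t_0$. In particular, signals that satisfy an agent's law still do so when restricted to a later starting time. We assume that every instance has a trajectory with exact readings. The \emph{accuracy} of a protocol $\Pi$ is
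\[
\acc(\Pi)=\sup\ \limsup_{t\to\infty}\ \err(\bar x(t)),
\]
where the supremum is over all instances and all trajectories. Including all initial memories in this supremum is the self-healing requirement.

A protocol \emph{comes to rest with spread $\rho$} if every instance has at least one trajectory with exact readings, and points $q_1,\dots,q_N$, such that
\begin{equation}\label{eq:rest}
|q_i-q_j|\le\rho,\qquad |x_i(t)-q_i|\le\delta/4\qquad\text{for all $i,j$ and all large $t$.}
\end{equation}
The second condition is weaker than convergence of the positions, and the memories need not converge at all. Let $E_{\rm free}(\mathcal G)$ be the infimum of $\acc(\Pi)$ over all protocols. Let $E_{\rm rest}(\mathcal G)$ be the infimum over those that come to rest with some spread.

We shall use an approximate form of the KKT conditions. Call a pair $(x,p)\in\R^m\times\R^m$ \emph{$A$-supported for agent $i$} if
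\[
|p|\le2,\qquad \dist(x,Y_i)\le A,\qquad f_i(y)\ge f_i(x)+\langle p,y-x\rangle-A\quad\text{for all }y\in Y_i .
\]
Agent $i$ can check this at $x=x_i$ from its own data. If $(x,p)$ is $A$-supported, then $(x+v,p)$ is $(A+3|v|)$-supported.

\begin{lemma}\label{lem:kkt}
If $(x_i,p_i)$ is $A$-supported for agent $i$ and $|x_i-x_j|\le A$, for all $i,j$, then
\[
\err(\bar x)\le 6A+\frac{2R}N\Big|\sum_jp_j\Big| .
\]
\end{lemma}

\begin{proof}
Clearly $\dist(x_i,X_j)\le2A$. Since $x^*\in Y_j$ for every $j$,
\[
f(x^*)\ge\sum_j\big(f_j(x_j)+\langle p_j,x^*-x_j\rangle-A\big)\ge f(x_i)+\Big\langle\sum_jp_j,\,x^*-x_i\Big\rangle-4NA .
\]
Now use $|x^*-x_i|\le2R+A$ and $|\sum_jp_j|\le2N$.
\end{proof}

\section{Main Results}\label{sec:MR}

We first construct two protocols. In each, the agents repeatedly apply a local test, and a failed test restarts a common computation. Both are sampled at integer times and keep $u_i$ constant during each \emph{round} $[k,k+1]$. Neither uses the value of $k$. Fix a node $o$ attaining $\Db$ and a breadth-first spanning tree rooted at $o$. Its depth is at most $D$. If $\mathcal T_i$ is the subtree rooted at $i$ and $n_i=|\mathcal T_i|$, then $\sum_{i\ne o}n_i=N\Db$.

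\paragraph{Symbols.} Let $M=N+3$. A move $u$ \emph{carries the symbol} $s\in\{-1,0,\dots,N+1\}$ if its first coordinate is within $\delta$ of $7\delta(s+M\mathbb Z)$. To \emph{send} $s$ is to move by $7\delta s\e$. Each agent remembers its last readings and its last move. The vector $y_{ij}(k+1)-y_{ij}(k)+u_i(k)$ is within $2\delta$ of $u_j(k)$, so the symbols of all complete rounds are decoded correctly.

An agent can \emph{steer} exactly to any target in $4M$ rounds by moves that carry the symbol $0$. The first move corrects the other coordinates and, by a multiple of $7\delta M$, reduces the first-coordinate residual to at most $3.5\delta M$. The remaining moves have length at most $\delta$.

\paragraph{Descriptions.} Fix finite $\delta$-nets of three compact spaces:
\begin{itemize}
\item the $1$-Lipschitz functions on $B(0,R)$ that vanish at $0$, in the uniform norm;
\item the nonempty compact subsets of $B(0,R)$, in the Hausdorff metric;
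\item the ball $B(0,2R+\delta)$.
\end{itemize}
A \emph{description} $\Delta$ lists a net function and a net set for every agent, and a net vector for every $i\neq o$. An instance \emph{fits} $\Delta$ if $f_i(c_i+\cdot)-f_i(c_i)$ and $Y_i-c_i$ are within $\delta$ of the listed function and set, and $c_{\mathrm{parent}(i)}-c_i$ is within $2\delta$ of the listed vector. Call $\Delta$ \emph{admissible} if some instance fits it.

For each admissible $\Delta$, fix once and for all a fitting instance $(\hat f_i,\hat g_i,\hat c_i)$, with $\hat x,\hat\lambda_i$ as in Assumption~2. Put
\[
p_i=\nabla\hat f_i(\hat x)+\hat\lambda_i\nabla\hat g_i(\hat x),\qquad b_i=\hat x-\hat c_i,\qquad z_i=c_i+b_i .
\]
Then $\sum_ip_i=0$ and $|p_i|\le2$. An agent that knows $\Delta$ knows all the $p_j$ and can steer to its own $z_i$.

\begin{lemma}\label{lem:desc}
Let $\Delta$ be admissible. If the function and set of agent $i$ are within $\delta$ of those listed in $\Delta$, then $(z_i,p_i)$ is $10\delta$-supported for agent $i$. If the whole instance fits $\Delta$, then also $|z_i-z_j|\le4\delta$ on every tree edge.
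\end{lemma}

\begin{proof}
The sets $Y_i-c_i$ and $\hat Y_i-\hat c_i$ are within $2\delta$ of each other, and the second contains $b_i$. Hence $\dist(z_i,Y_i)\le2\delta$. Given $y\in Y_i$, choose $\hat y\in\hat Y_i$ with $|(y-c_i)-(\hat y-\hat c_i)|\le2\delta$. Convexity and complementary slackness give $\hat f_i(\hat y)-\hat f_i(\hat x)\ge\langle p_i,\hat y-\hat x\rangle$. The two normalized costs differ by at most $2\delta$ on $B(0,R)$, so
\[
f_i(y)-f_i(z_i)\ge\hat f_i(\hat y)-\hat f_i(\hat x)-6\delta\ge\langle p_i,y-z_i\rangle-10\delta .
\]
Finally, $z_i-z_j=(c_i-c_j)-(\hat c_i-\hat c_j)$.
\end{proof}

\paragraph{Recovery.} Agent $i$ has a counter $\tau_i\in\{0,\dots,T\}$. While $\tau_i<N$, it sends the symbol $\tau_i+2$. The values $N,\dots,T-1$ index the rounds of the following program, whose fixed length defines $T\ge2N$.
\begin{enumerate}
\item Steer to $c_i$, read the relative position of the parent, and start a new table that contains only the agent's own entry of the description.
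\item Repeat $N$ times: send the current table, one bit per round with the symbols $\pm1$, and fill its blanks from the neighbors' tables.
\item From the resulting $\Delta$, compute a target and the data needed by the test. Steer to the target.
\end{enumerate}
When $\tau_i=T$, the agent is \emph{idle}. Whatever its memory contains, an agent with $\tau_i\ge N$ only makes moves that carry $-1$, $0$ or $1$. At time $k+1$ it sets
\begin{equation}\label{eq:counter}
\tau_i(k+1)=\min\Big(\{T,\ \tau_i(k)+1\}\cup\{\tau_j(k)+1:\ j\in\mathcal N_i,\ \tau_j(k)<N\}\Big).
\end{equation}
If this value is $T$, the agent applies its test. If the test fails, it raises an \emph{alarm} by setting $\tau_i(k+1)=0$.

If all agents execute the program simultaneously, they obtain the same $\Delta$, and the true instance fits it. The two protocols differ only in their targets, tests and idle motions.

\begin{proposition}\label{prop:recover}
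Suppose that after a simultaneous execution of the program all tests pass for as long as all agents remain idle, whatever the sensor errors. Then, on every trajectory, there is a time after which all agents are idle and all tests pass.
\end{proposition}

\begin{proof}
In a step without an alarm, the smallest counter increases unless it equals $T$. This proves the claim if there is never an alarm.

Suppose that there is an alarm at time $k_0$. By induction on the distance $d\le N-1$ from the agent that raised it, the value \eqref{eq:counter} computed at time $k$ is at most $k-k_0$ whenever $k\ge k_0+\max\{d,1\}$. So there is no alarm in $[k_0+N,k_0+T)$. Let $k_1$ be the last alarm time in $[k_0,k_0+N)$. The same argument applies to $k_1$, and $T\ge2N$, so there is no alarm in $(k_1,k_1+T)$. In this interval every counter is at least $k-k_1$, and from time $k_1+N$ on it is also at most $k-k_1$. Hence the agents execute the program simultaneously, and no further alarm occurs.
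\end{proof}

\paragraph{The zigzag protocol.} The displacement along a tree edge will display the total of the vectors $p_j$ below that edge. Its sign alternates with the depth, so that successive displacements nearly cancel. Fix $a>0$ and put
\[
w_i=n_i+\Db,\qquad \sigma_i=(-1)^{d_{\mathcal G}(i,o)},\qquad J=\ln(eN/\Db),\qquad A=12aJ+12D\delta .
\]
Agent $i$ stores a vector $\varphi_i$, with $\varphi_o=0$ by convention, and a vector $\varphi_j'$ for each child $j$. Step~3 sets $\varphi_j=\varphi_j'=\sum_{l\in\mathcal T_j}p_l$. The target of agent $i$ is $z_i+\zeta_i$, where
\[
\zeta_o=0,\qquad \zeta_j=\zeta_{\mathrm{parent}(j)}+\sigma_ja\varphi_j/w_j .
\]
An idle agent does not move. With $\tilde p_i=\varphi_i-\sum_{j\text{ child of }i}\varphi_j'$, its test is:
\begin{enumerate}[(Z1)]
\item $|\varphi_i|\le2n_i$, and $|\varphi_j'|\le2n_j$ for every child $j$;
\item $(x_i,\tilde p_i)$ is $A$-supported for agent $i$;
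\item $|y_{ij}-\sigma_ja\varphi_j'/w_j|\le5\delta$ for every child $j$, and $|y_{i,\mathrm{parent}(i)}+\sigma_ia\varphi_i/w_i|\le5\delta$ if $i\ne o$.
\end{enumerate}

\begin{theorem}\label{thm:zigzag}
On every trajectory of the zigzag protocol, the agents stop in finite time at a configuration with
\[
\max_{i,j}|x_i-x_j|\le8aJ+12D\delta,\qquad \err(\bar x)\le72aJ+72D\delta+\frac{48\,\delta R\Db}a .
\]
With $a=\sqrt{\delta R\Db/J}$, this gives $E_{\rm rest}(\mathcal G)\le120\sqrt{\delta R\Db\ln(eN/\Db)}+72D\delta$.
\end{theorem}

\begin{proof}
Suppose that (Z1) and $|\tilde p_i|\le2$ hold at an agent $i\ne o$, and let $j$ be a child of $i$. Then $|\varphi_i-\varphi_j'|\le2(n_i-n_j)=2(w_i-w_j)$, so
\[
\Big|\frac{\varphi_i}{w_i}-\frac{\varphi_j'}{w_j}\Big|\le\frac{2(w_i-w_j)}{w_i}+2w_j\Big(\frac1{w_j}-\frac1{w_i}\Big)=\frac{4(w_i-w_j)}{w_i}\le4\ln\frac{w_i}{w_j}.
\]
Group the edges of a path from the root into consecutive pairs, with at most one edge left over. The two signs in a pair are opposite, the $w_i$ decrease along the path, and the leftover edge contributes at most $2a$. In each pair, use the two values stored by the middle agent. The sum of the displayed displacements along the path then has norm at most
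\begin{equation}\label{eq:cancel}
2a+4a\ln\frac{N+\Db}{\Db}\le4aJ .
\end{equation}

We first check the hypothesis of Proposition~\ref{prop:recover}. After a simultaneous execution, (Z1) holds and $\tilde p_i=p_i$. By \eqref{eq:cancel}, $|\zeta_i|\le4aJ$. By Lemma~\ref{lem:desc}, $(x_i,p_i)$ is $(10\delta+12aJ)$-supported, which gives (Z2). Each tree displacement is within $4\delta$ of its displayed value, which gives (Z3). So on every trajectory the agents eventually stand still and pass their tests.

Now consider any state in which all tests pass. It need not have been produced by the program. By (Z3), the vector $x_j-x_{\mathrm{parent}(j)}$ is within $6\delta$ of both $\sigma_ja\varphi_j/w_j$ and $\sigma_ja\varphi_j'/w_j$. By \eqref{eq:cancel}, $|x_i-x_o|\le4aJ+6D\delta$. This proves the first bound and shows that $|x_i-x_j|\le A$. Moreover,
\[
\Big|\sum_i\tilde p_i\Big|=\Big|\sum_{j\ne o}(\varphi_j-\varphi_j')\Big|\le\frac{12\delta}a\sum_{j\ne o}w_j\le\frac{24N\delta\Db}a .
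\]
Lemma~\ref{lem:kkt} gives the second bound.
\end{proof}

\paragraph{The vibrating protocol.} Here each agent stores $\Delta$, and its target is $z_i$. Write $\Delta$ as a bit string, replace each $1$ by the symbols $(1,-1)$ and each $0$ by $(-1,1)$, and append the symbol $0$. An idle agent sends this word cyclically, using a pointer that Step~3 resets. Its test is:
\begin{enumerate}[(V1)]
\item its stored $\Delta$ is admissible, and its own function and set are within $\delta$ of those listed;
\item $|x_i-z_i|\le7\delta$, and $|y_{ij}|\le5\delta$ for every tree neighbor $j$;
\item in the last round, every neighbor's move carried the same symbol as its own.
\end{enumerate}

\begin{theorem}\label{thm:free}
For every connected graph and every $m$, we have $D\delta/2\le E_{\rm free}(\mathcal G)\le186D\delta$. The vibrating protocol achieves the upper bound, and each agent eventually stays within $7\delta$ of a fixed point.
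\end{theorem}

\begin{proof}
After a simultaneous execution, all agents make identical moves starting from the points $z_i$. By Lemma~\ref{lem:desc} all tests pass, so Proposition~\ref{prop:recover} applies.

Once all tests pass forever, (V3) shows that all agents send the same sequence. The symbols between two successive zeros determine $\Delta$, so all agents store the same description, and $\sum_ip_i=0$. At sampling times, $(x_i,p_i)$ is $31\delta$-supported by (V1), (V2) and Lemma~\ref{lem:desc}, and $|x_i-x_j|\le12D\delta$ by (V2). Lemma~\ref{lem:kkt} with $A=31D\delta$ gives the upper bound. It also holds between samples, because $\err$ is convex.

For the lower bound, take any protocol and a trajectory with exact readings for the instance $f_i=0$, $g_i=-1$, $c_i=0$. Let $d_{\mathcal G}(j,l)=D$. Translate the position and data of each agent $i$ by $\delta\,d_{\mathcal G}(i,j)\e$, and keep all readings and memories. The result is a trajectory for another instance, and $x_l-x_j$ has changed by $D\delta\e$. At each time, one of the two trajectories has disagreement at least $D\delta/2$.
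\end{proof}

\paragraph{Lower bounds for protocols that come to rest.} Fix a protocol $\Pi$ that comes to rest with spread $\rho$, and a number $\varepsilon$ with $\acc(\Pi)<\varepsilon\le R/192$. By Theorem~\ref{thm:free}, $\delta\le2\varepsilon$. Put
\[
r=\frac R3,\qquad \eta=\frac{32\varepsilon}r\le\frac12,\qquad S=\frac{102N\varepsilon}R,\qquad Q=1+\frac{16\rho}\delta .
\]
Let $\chi$ interpolate linearly between $\chi(0)=0$, $\chi(r)=\eta$ and $\chi(2r)=1/2$, and equal $1/2$ afterwards. The function $\psi(x)=\int_0^{|x|}\chi(s)\,ds$ is convex and continuously differentiable, and $\psi(x)\le\varepsilon$ exactly when $|x|\le r/4$. For $\theta$ in
\[
\Theta=\Big\{(\theta_1,\dots,\theta_N)\in(\R^m)^N:\ |\theta_i|\le\tfrac14,\ \sum_i\theta_i=0\Big\},
\]
consider the instance
\begin{equation}\label{eq:hard}
f_i(x)=\langle\theta_i,x\rangle+\psi(x),\qquad g_i=-1,\qquad c_i=0 .
\end{equation}
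Fix a trajectory $\bar x^\theta$ with exact readings and points $q_i(\theta)$ as in \eqref{eq:rest}. Since $f=N\psi$, we have $|x_i^\theta(t)|\le r/4$ for large $t$. Also $|q_i(\theta)-q_j(\theta)|\le\varepsilon+\delta/2\le2\varepsilon$.

The next lemma assembles a new trajectory from agents taken from different trajectories.

\begin{lemma}\label{lem:splice}
Let $\theta^1,\dots,\theta^N\in\Theta$. Let $z_1,\dots,z_N\in\R^m$ be any points with $\diam\{z_i\}\le6\varepsilon$ and
\begin{equation}\label{eq:match}
\big|q_j(\theta^i)-q_i(\theta^i)-(z_j-z_i)\big|\le\delta/2\qquad\text{for all $i$ and all }j\in\mathcal N_i .
\end{equation}
Then $\diam\{z_i\}\le2\varepsilon$ and $|\sum_i\theta_i^i|\le S$.
\end{lemma}

\begin{proof}
Put $c_i=z_i-q_i(\theta^i)$. Give agent $i$ its data from the instance $\theta^i$, translated by $c_i$. From a sufficiently late time on, give it the position $x_i(t)=x_i^{\theta^i}(t)+c_i$, and the memory and readings that it has on $\bar x^{\theta^i}$. Its law is satisfied, because everything it observes is unchanged. The error of its reading of $j$ is
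\[
\big[x_j^{\theta^i}(t)-q_j(\theta^i)\big]-\big[x_j^{\theta^j}(t)-q_j(\theta^j)\big]+\big[q_j(\theta^i)-q_i(\theta^i)-(z_j-z_i)\big],
\]
which has norm at most $\delta$.

We check that the new data form an instance. We have $|x_i(t)-z_i|\le\delta/4$, so $|x_i(t)-x_j(t)|\le7\varepsilon<r/4$. As $|x_i(t)-c_i|\le r/4$, every $c_i$ lies in $B(x_1(t),r/2)$. Up to a constant, the new mean cost is
\[
\langle\bar\theta,x\rangle+\frac1N\sum_i\psi(x-c_i),\qquad \bar\theta=\frac1N\sum_i\theta_i^i .
\]
If $|x-x_1(t)|\ge5r/2$, each $\nabla\psi(x-c_i)$ has norm $1/2$ and has component greater than $1/4\ge|\bar\theta|$ in the direction of $x-x_1(t)$. Hence a minimizer exists in $B(x_1(t),5r/2)$, and it is within $3r=R$ of every $c_i$. Assumptions~1 and~2 hold, with $\lambda_i=0$.

We have therefore constructed a trajectory, and $\err(\bar x(t))\le\varepsilon$ for large $t$. This gives $\diam\{z_i\}\le\varepsilon+\delta/2\le2\varepsilon$. On $B(x_1(t),r/2)$ we have $|\nabla\psi(\cdot-c_i)|\le\eta$. A step of length $r/2$ from $x_1(t)$ in the direction $-\bar\theta$ thus lowers the mean cost by at least $(|\bar\theta|-\eta)r/2$. So $|\bar\theta|\le\eta+2\varepsilon/r=S/N$.
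\end{proof}

Using a maximal $\delta/8$-separated set, partition $B(0,\rho)$ into at most $Q^m$ cells of diameter at most $\delta/4$. Orient the edges of $\mathcal G$ arbitrarily. The \emph{label} of $\theta$ on an edge $(i,j)$ is the cell containing $q_j(\theta)-q_i(\theta)$. Call a family $(\theta^i)$ \emph{compatible} if every edge $(i,j)$ with $\theta^i\ne\theta^j$ is a bridge on which $\theta^i$ and $\theta^j$ have the same label.

\begin{lemma}\label{lem:bridge}
Every compatible family satisfies $|\sum_i\theta_i^i|\le S$.
\end{lemma}

\begin{proof}
Define $z_1,\dots,z_N$, up to translation, by $z_j-z_i=q_j(\theta^i)-q_i(\theta^i)$ on each oriented edge $(i,j)$. This is consistent because the family is constant on every cycle, and \eqref{eq:match} holds. By Lemma~\ref{lem:splice}, it suffices to prove that $\diam\{z_i\}\le2\varepsilon$.

We use induction on the number of edges with $\theta^i\ne\theta^j$. If there is none, the claim is known. Otherwise choose such a bridge $(i,j)$, and replace $\theta^l$ by $\theta^i$ for all $l$ on the side of $j$. The new family is compatible and has fewer such edges, so the points $z_l$ on the side of $i$ have diameter at most $2\varepsilon$. The same holds on the side of $j$, and $|z_i-z_j|\le2\varepsilon$. The total diameter is at most $6\varepsilon$, and Lemma~\ref{lem:splice} improves this to $2\varepsilon$.
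\end{proof}

The following lemma shows that the uncertainties of different agents add up. It uses the Brunn--Minkowski inequality \cite{Sch}: for nonempty compact $Z,Z'\subset\R^m$, one has $\vol(Z+Z')^{1/m}\ge\vol(Z)^{1/m}+\vol(Z')^{1/m}$.

\begin{lemma}\label{lem:volume}
Let $P\subset(\R^m)^k$ be a compact set of volume $\vol(B(0,h))^k$. Suppose that $P$ is covered by at most $K^{mk}$ products $Z_1\times\dots\times Z_k$ of nonempty sets, and that each sum $Z_1+\dots+Z_k$ lies in a ball of radius $S$. Then $S\ge kh/K$.
\end{lemma}

\begin{proof}
Replace the sets by their closures, which are compact. One of the products has volume at least $\vol(B(0,h/K))^k$. By the Brunn--Minkowski and arithmetic-geometric mean inequalities,
\[
\vol(B(0,S))^{1/m}\ge\sum_{i=1}^k\vol(Z_i)^{1/m}\ge k\vol(B(0,h/K))^{1/m}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Pi$ come to rest with spread $\rho$, and let $Q=1+16\rho/\delta$.
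\begin{enumerate}[(a)]
\item On every connected graph and in every dimension, $\acc(\Pi)\ge R/(1632\,Q)$.
\item If $\mathcal G$ has $k_0\ge1$ bridges, each with at least $\nu$ agents on either side, then in every dimension
\[
\acc(\Pi)\ge10^{-4}R\,\min\Big\{\frac{k_0\nu}{NQ},\ \frac\nu{N^2}\Big\}.
\]
\item If $\mathcal G$ is a tree and $m=1$, then $\acc(\Pi)\ge10^{-4}R\Db/\max\{Q,N\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three bounds are trivial if $\acc(\Pi)\ge R/192$. Otherwise take $\varepsilon$ as above. In each case we bound $S$ from below and then let $\varepsilon$ decrease to $\acc(\Pi)$.

(a) Let $\theta_i=\xi_i-\xi_{i-1}$, where $\xi_0=\xi_N=0$ and $\xi_1,\dots,\xi_{N-1}$ range over $B(0,1/8)$. The map $\xi\mapsto(\theta_1,\dots,\theta_{N-1})$ preserves volume. Sort these $\theta$ into at most $Q^{m(N-1)}$ classes according to the cells containing $q_j(\theta)-q_N(\theta)$, $j<N$. Any $\theta^1,\dots,\theta^N$ in one class satisfy \eqref{eq:match} with $z_j=q_j(\theta^N)$.

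Let $Z_i$ be the set of values of $\theta_i$ in a class, and fix $\theta^N$ in that class. By Lemma~\ref{lem:splice}, $Z_1+\dots+Z_{N-1}\subset B(-\theta_N^N,S)$. Lemma~\ref{lem:volume} gives $S\ge(N-1)/(8Q)\ge N/(16Q)$, which proves (a).

For (b) and (c), take a spanning tree and root it at a centroid, so that every branch at the root has at most $N/2$ nodes. The symbols $\mathcal T_i$ and $n_i$ now refer to this tree, and \emph{edge $i$} joins $i$ to its parent. Merge the two smallest groups of branches as long as there are at least four groups. This leaves at most three groups, each with at most $N/2$ nodes. If $U$ is the node set of one group, any $(\theta_i)_{i\in U}$ with $|\theta_i|\le1/4$ extends to an element of $\Theta$: give every agent outside $U$ the vector $-\sum_{i\in U}\theta_i/(N-|U|)$. We always use this extension.

(b) Choose $U$ to contain a set $I$ of $k\ge k_0/3$ nodes $i$ for which edge $i$ is one of the given bridges. Put $h=\nu/(8N)$. For $|v|\le1/8$ and $(\xi_i)_{i\in I}\in B(0,h)^k$, with $\xi_i=0$ outside $I$, define
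\[
\theta_i=v+\xi_i-\sum_{j\text{ child of }i}\xi_j\quad(i\in U),\qquad\text{so that}\quad\sum_{j\in\mathcal T_i}\theta_j=n_iv+\xi_i .
\]
A node of $U$ has at most $N/(2\nu)$ children in $I$, and $N/(2\nu)\ge1$. Hence $|\theta_i|\le1/8+hN/\nu=1/4$. Let $v$ range over a maximal $1/(2N)$-separated set $V\subset B(0,1/8)$, so that $|V|\ge(N/4)^m$. If $S\ge2h$, the claim follows, so suppose that $S<2h$.

If $\theta$ and $\theta'$ have the same label on edge $i\in I$, apply Lemma~\ref{lem:bridge} with $\theta$ on $\mathcal T_i$ and $\theta'$ elsewhere. It shows that their sums over $\mathcal T_i$ differ by at most $S$. For distinct $v,v'\in V$, these sums differ by at least $\nu/(2N)-2h=2h$. So different values of $v$ use disjoint sets of labels on edge $i$. If $K_i(v)$ is the number of labels used by $v$, then $\sum_v\sum_{i\in I}K_i(v)\le kQ^m$. By averaging and the arithmetic-geometric mean inequality, some $v$ has
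\[
\prod_{i\in I}K_i(v)\le(4Q/N)^{mk}.
\]

Fix this $v$, and sort the corresponding $\theta$ into classes by their labels on the $k$ bridges. Deleting these bridges leaves the component of the root and one component with top node $i$ for each $i\in I$. The sum of $\theta$ over the latter is a constant plus $\xi_i$ minus the $\xi_j$ of the bridges directly below it. So the map from $\xi$ to these $k$ sums preserves volume. Choosing one member of a class for each component gives a compatible family. As in (a), Lemmas~\ref{lem:bridge} and~\ref{lem:volume} give
\[
S\ge\frac{khN}{4Q}\ge\frac{k_0\nu}{96Q},
\]
which proves (b).

(c) The sum of $n_i$ over all non-root nodes is the sum of the depths, so it is at least $N\Db$. Choose $U$ with $\sum_{i\in U}n_i\ge N\Db/3$. Write $\ell_i(\theta)$ for the label on edge $i$. For $i\in U$ and a label $s$ that occurs on edge $i$, let $H_i(s)$ be the supremum of $\sum_{j\in\mathcal T_i}\theta_j^j$ over the families $(\theta^j)_{j\in\mathcal T_i}$ that are compatible within $\mathcal T_i$ and have $\ell_i(\theta^i)=s$. Joining families along edges with equal labels shows that, for every $\theta\in\Theta$,
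\begin{equation}\label{eq:H}
H_i(\ell_i(\theta))\ge\theta_i+\sum_{j\text{ child of }i}H_j(\ell_j(\theta)),\qquad \sum_{i\in U_0}H_i(\ell_i(\theta))-\sum_{i\in U}\theta_i\le S .
\end{equation}
Here $U_0$ is the set of children of the root in $U$. The second inequality is Lemma~\ref{lem:bridge}, with $\theta$ used outside $U$.

Each $H_i$ takes at most $Q$ values. For $l=0,\dots,N-1$, let $k_{il}$ be the number of these values in the open interval $I_{il}=\frac{n_i}{8N}(l,l+1)$. By convexity, the mean of $1/(k_{il}+1)$ over $l$ is at least $N/(Q+N)$. So there is an $l$ with
\[
\sum_{i\in U}\frac{n_i}{8N(k_{il}+1)}\ge\frac{N\Db}{24(Q+N)} .
\]
For each $i\in U$, choose an interval $(\gamma_i^-,\gamma_i^+)\subset I_{il}$ of length at least $n_i/(8N(k_{il}+1))$ that contains no value of $H_i$. Let $\gamma_i$ be its midpoint, and put
\[
\theta_i=\gamma_i-\sum_{j\text{ child of }i}\gamma_j^+ .
\]
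The subtree sizes of the children add up to $n_i-1$, so $|\theta_i|\le(n_i+l)/(8N)\le1/4$.

We claim that $H_i(\ell_i(\theta))\ge\gamma_i^+$ for all $i\in U$. If this holds for the children of $i$, then \eqref{eq:H} gives $H_i(\ell_i(\theta))\ge\gamma_i$, and $H_i$ has no value in $[\gamma_i,\gamma_i^+)$. The claim follows by induction from the leaves. The second inequality in \eqref{eq:H} now yields
\[
S\ge\sum_{i\in U_0}\gamma_i^+-\sum_{i\in U}\theta_i=\sum_{i\in U}(\gamma_i^+-\gamma_i)\ge\frac{N\Db}{48(Q+N)}\ge\frac{N\Db}{96\max\{Q,N\}},
\]
which proves (c).
\end{proof}

\begin{remark}
Suppose that, with exact readings, a protocol makes all agents converge to a common point on every instance. Then $\rho=0$, and part (a) gives $\acc(\Pi)\ge R/1632$, however small $\delta$ is. Integral action, discontinuous couplings and adaptive or time-varying gains cannot avoid this.
\end{remark}

We can now state the main result.

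\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following hold in every dimension $m$.
\begin{enumerate}[(a)]
\item For every connected graph, $E_{\rm rest}(\mathcal G)\ge\sqrt{\delta R}/236$. Thus, for fixed $\mathcal G$ and $R$, we have $E_{\rm rest}=\Theta(\sqrt\delta)$ and $E_{\rm free}=\Theta(\delta)$ as $\delta\to0$.
\item If $\delta\le R/N^3$, or if $m=1$ and $\delta\le R/N$, then
\[
c\sqrt{N\delta R}\le\max_{\mathcal G}E_{\rm rest}(\mathcal G)\le C\sqrt{N\delta R},
\]
where the maximum is over connected graphs on $N$ nodes. The lower bound holds on the line.
\item For every tree and all sufficiently small $\delta$,
\[
c\sqrt{\delta R\Db/\ln(eN)}\le E_{\rm rest}(\mathcal G)\le C\sqrt{\delta R\Db\ln(eN/\Db)} .
\]
For $m=1$, the logarithm on the left can be omitted.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:zigzag}. For (b), use $\Db\ln(eN/\Db)\le N$ and $D\delta\le\sqrt{N\delta R}$.

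A protocol of finite accuracy $\varepsilon$ that comes to rest does so with spread $\varepsilon+\delta/2$. Since $\varepsilon\ge\delta/2$, Theorem~\ref{thm:lower} applies with $Q\le34\varepsilon/\delta$. Its part (a) gives $\varepsilon^2\ge\delta R/55488$, which proves (a). Its parts (b) and (c) give, respectively,
\begin{equation}\label{eq:two}
\varepsilon\ge c\min\Big\{\sqrt{\frac{\delta Rk_0\nu}N},\ \frac{R\nu}{N^2}\Big\},\qquad \varepsilon\ge c\min\Big\{\sqrt{\delta R\Db},\ \frac{R\Db}N\Big\}.
\end{equation}
On the line we may take $\nu=\lceil N/4\rceil$ and $k_0\ge(N-1)/2$, and we have $\Db\ge N/6$. This proves (b).

On a tree, let $k_\nu$ be the number of edges with at least $\nu$ nodes on either side. Rooting at a centroid gives $N\Db\le\sum_\nu k_\nu\le\ln(eN)\max_\nu\nu k_\nu$. Use a maximizing $\nu$ in \eqref{eq:two}. For small $\delta$, each minimum equals its first term, which proves (c).
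\end{proof}

\begin{remark}
In a large network, the bound in (a) survives even if each agent also knows its own absolute position exactly. In the proof of Theorem~\ref{thm:lower}(a), take $\varepsilon>\max\{\acc(\Pi),\delta/2\}$. Refine the classes by a partition of $B(0,R/3)\ni q_N(\theta)$ into at most $(7R/\delta)^m$ cells of diameter at most $\delta/4$. Lemma~\ref{lem:splice} then applies with $z_i=q_i(\theta^i)$, so that no agent is translated. The result is
\[
\max\{\acc(\Pi),\delta/2\}\ge\frac{\sqrt{\delta R}}{236}\Big(\frac\delta{7R}\Big)^{1/(2N-2)} .
\]
\end{remark}

\section{Example}\label{sec:EX}

Let the agents $1,\dots,N$ be connected in a line. With the readings \eqref{eq:read}, the law of \cite{AZSM} is
\begin{equation}\label{eq:source}
u_i=-\alpha\big(\nabla f_i(x_i)+\lambda_i\nabla g_i(x_i)\big)+\beta\sum_{j\in\mathcal N_i}y_{ij},\qquad \dot\lambda_i=[g_i(x_i)]^+_{\lambda_i},
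\end{equation}
where the projection keeps $\lambda_i$ nonnegative. The comparison with the zigzag protocol can be made analytically.

\begin{proposition}
On the line, for all $\alpha,\beta>0$, the law \eqref{eq:source} has $\acc\ge\min\{R/192,\ N\sqrt{\delta R}/46\}$.
\end{proposition}

\begin{proof}
Suppose that $\acc<\varepsilon\le R/192$, and use the instances \eqref{eq:hard}, on which the multipliers have no effect. On every trajectory the agents eventually stay in $B(0,r/4)$, where $|\nabla\psi|\le\eta/4=24\varepsilon/R\le1/8$.

First take $\theta=0$, and let every reading have the error $\delta\e$. Then
\[
\sum_i\dot x_i=-\alpha\sum_i\nabla\psi(x_i)+2(N-1)\beta\delta\e .
\]
The positions are bounded and $2(N-1)\ge N$, so $\beta\delta\le24\alpha\varepsilon/R$.

Next take exact readings and $n=\lfloor N/2\rfloor$. Let $\theta_i=\e/4$ for the first $n$ agents, $\theta_i=-\e/4$ for the last $n$, and $\theta_i=0$ otherwise. The function $\alpha\sum_if_i(x_i)+\frac\beta2\sum_k|x_{k+1}-x_k|^2$ is coercive, and any minimizer is an equilibrium. Adding the first $k\le n$ equilibrium equations gives $\beta\langle x_{k+1}-x_k,\e\rangle\ge\alpha k/8$. Therefore
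\[
\varepsilon\ge\frac\alpha\beta\cdot\frac{n(n+1)}{16}\ge\frac{\delta R}{24\varepsilon}\cdot\frac{N^2}{86},
\]
and the claim follows.
\end{proof}

The loss has a simple cause. Under \eqref{eq:source}, consecutive edges that transmit nearly the same force are stretched in the same direction, so their displacements add up. In the zigzag formation they cancel. To keep the error below a small fixed fraction of $R$, the law \eqref{eq:source} needs $N=O(\sqrt{R/\delta})$. The zigzag protocol allows $N$ of order $R/\delta$, and by Theorem~\ref{thm:free} no protocol allows more.

\section{Conclusion}\label{sec:C}

We have determined the order of accuracy of self-healing constrained optimal consensus from imperfect relative positions. Agents that may keep vibrating can achieve $\Theta(D\delta)$. Agents that must stop are limited to order $\sqrt\delta$ on every graph, and to $\Theta(\sqrt{N\delta R})$ on the worst network of $N$ agents.

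The two protocols establish what is attainable and are not designed for speed. They use the graph, common sampling instants, and finite but very large tables. It remains open whether a simple continuous-time law can produce the zigzag formation with the same accuracy. Also open are the logarithmic gap on general trees, the range $R/N^3<\delta\le R/N$ for $m\ge2$, and the exact dependence on an individual graph with cycles.

\end{document}
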